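# A converse of the common cause principle

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian networks; common cause principle; information flows; redundancy; Gibbs distributions

## Abstract

Quantitative versions of Reichenbach's principle infer a common cause of many variables from strong dependence among them. We prove a converse for positive distributions with finite-range interactions on a lattice, a class that includes Bayesian networks of polynomial growth. If the redundancy of Steudel and Ay stays bounded under conditioning, then the distribution is generated exactly by independent causes that each reach a bounded number of variables. The bound is polynomial in the redundancy and independent of the system size. If the local information flows of such a network are below a size-independent threshold, common causes of pairs suffice. For the Ising model, causes of bounded order suffice precisely above the critical temperature.

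## 1. Introduction

### 1.1. The problem of sufficiency

Suppose that a system can be observed but not manipulated. Which features of its causal structure are forced by the observed distribution? Reichenbach's principle [18] gives a first answer: two dependent variables have a common ancestor. Ay [4] made this quantitative by bounding multi-information in terms of causal information flows [5]. His argument sorts the nodes of a network by the set of observed variables that they can influence. We call the size of this set the *order* of a node. Steudel and Ay [23] then showed that high redundancy among the observations forces a node of high order. Further tests of this kind use entropies [9], covariances [14], moment inequalities [19] or inflation [24]; see [8] for a recent discussion beyond classical probability.

These results exclude explanations of low order. To determine what observation can reveal, one must also know when such explanations *exist*. The results known to us concern special distributions or systems of fixed size. A pure parity interaction needs only common causes of pairs [23]. For a fixed number of variables, the model with a hidden cause for every pair has full dimension [12], and for three bits it contains a ball around the uniform distribution [19]. This gives no information about a large system with interactions of fixed strength, whose distribution is far from every product distribution.

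The closest results for large systems are the finitary codings of van den Berg and Steif [6] and Spinka [22]. They generate mixing Markov fields from independent variables, but with a random and unbounded coding radius, so they do not bound the order.

In this paper we construct exact explanations whose order does not depend on the number of variables. For local systems they show that the criterion of [23], applied to the conditional distributions, is sufficient as well as necessary, up to a polynomial change of the order.

### 1.2. An example

Consider a Markov chain $X_1\to X_2\to\dots\to X_n$ of fair signs with $\mathbb E X_iX_{i+1}=\rho>0$. Any two variables are dependent, the multi-information grows linearly in $n$, and the first node has order $n$. Does the distribution force a node of large order?

For $n=3$ and $\rho\le 1/4$, take independent fair signs $U_{12},U_{13},U_{23}$. Given these, draw $X_1,X_2,X_3$ independently with means
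$$\sqrt\rho\,U_{12}+\rho\,U_{13},\qquad \sqrt\rho\,(U_{12}+U_{23}),\qquad \sqrt\rho\,U_{23}+\rho\,U_{13}.$$
This reproduces the chain with causes of order two. For $n=4$ the same linear recipe gives $\mathbb E X_1X_2X_3X_4=\rho^2+2\rho^4$, whereas the correct value is $\rho^2$. Additional sources can repair this error. For large $n$, however, exponentially many moments need repair, while each conditional mean has to stay in $[-1,1]$.

We shall see that all these repairs can be made at once. There is $\rho_0>0$ such that for $\rho\le\rho_0$ chains of every length have exact explanations of order two. For each $\rho<1$, an order depending only on $\rho$ suffices.

### 1.3. Organization of the paper

Section 2 defines the order of a distribution and the class of local distributions. Section 3 recalls the extended common cause principle. Section 4 treats weak interactions and weak information flows. Section 5 contains the converse principle and its application to the Ising model. The Appendix develops a cumulant expansion and gives the proofs.

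## 2. Preliminaries

### 2.1. The order of common causes

Let $V$ be a finite set of observed nodes with finite state sets $\mathcal X_v$, and let $p$ be a distribution on $\mathcal X_V=\prod_{v\in V}\mathcal X_v$. A Bayesian network whose node set contains $V$ *explains* $p$ if its marginal on $V$ is $p$. The *order* of a node $w$ is the number of $v\in V$ with $w\rightsquigarrow v$, where paths of length zero are allowed. We define $\operatorname{ord}(p)$ as the least $k$ such that $p$ has an explanation in which all nodes have order at most $k$.

Equivalently, $\operatorname{ord}(p)\le k$ if and only if the $X_v$ can be written as functions of finitely many independent *sources*, each of which is an argument of at most $k$ of these functions. This is a read-$k$ family in the sense of [13]. For one direction, use the disturbances of the structural equations as sources. For the other, use that sources with arbitrary ranges can be replaced by finite-valued ones without changing the observed distribution or the variables that read them [20, Proposition 1].

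Passing to a marginal does not increase the order. Our upper bounds therefore also apply to partially observed systems.

### 2.2. Local distributions

Logarithms are natural, and distances in $\mathbb Z^d$ refer to the maximum norm. Fix an integer $R\ge1$ and put
$$Q_a:=\{v\in\mathbb Z^d:\|v-a\|\le R\},\qquad D:=(2R+1)^d .$$
We call $p$ *local* with parameters $(d,R,q,J)$ if $V\subset\mathbb Z^d$, all $|\mathcal X_v|\le q$, and
$$p(x)\propto\exp\sum_{a\in V}\psi_a(x),$$
where $|\psi_a|\le J$ and $\psi_a$ depends only on the coordinates in $Q_a\cap V$. No translation invariance is assumed. Conditioning on $X_S=x_S$ amounts to shrinking some state sets to single points, so it preserves locality and the parameters.

A Bayesian network on $V\subset\mathbb Z^d$ has a local distribution if its edges have length at most $R$ and its kernel entries are at least some $\theta>0$. The lattice need not be given in advance. Suppose that all balls of radius $r\ge2$ in the undirected version of the network have at most $r^\gamma$ nodes. Then the nodes can be placed injectively in some $\mathbb Z^d$, with $d$ depending only on $\gamma$, so that all edges have length one [16].

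The *correlation length* $\xi(p)$ is the least $\xi\ge2$ such that
$$\big|p(x_u,x_v\mid x_S)-p(x_u\mid x_S)\,p(x_v\mid x_S)\big|\le e^{-\|u-v\|/\xi}\tag{1}$$
for all $x$, all $S\subseteq V$ and all distinct $u,v\notin S$. A uniform bound on $\xi$ is a form of strong spatial mixing; compare [11].

## 3. Redundancy and the extended common cause principle

Define the *redundancy* $\operatorname{red}(p)$ as the least $c\ge1$ such that
$$\sum_i I(Y:X_{A_i})\le c\,I(Y:X_V)\tag{2}$$
for all pairwise disjoint sets $A_i\subseteq V$ and all finite-valued $Y$ jointly distributed with $X_V$. It measures how often the same information can be found in separate parts of the system, and it depends on the observed distribution only. In this notation, the extended common cause principle reads as follows.

**Theorem 1** (Steudel and Ay [23, Theorem 7 of the arXiv version]). *Every distribution satisfies $\operatorname{red}(p)\le\operatorname{ord}(p)$.*

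We need a standard linearization of (2). Let $f(X_V)$ have mean zero, and let $Y$ be a sign with conditional mean $tf(X_V)$. As $t\to0$,
$$I(Y:X_A)=\tfrac12t^2\,\|\mathbb E[f\mid X_A]\|_2^2+O(t^4).$$
Hence
$$\sum_i\|\mathbb E[f\mid X_{A_i}]\|_2^2\le\operatorname{red}(p)\,\|f\|_2^2 .\tag{3}$$
If the $X_v$ are fair signs, take $f=\sum_vX_v$ and let the $A_i$ be the singletons. The left-hand side of (3) is at least $\sum_v(\mathbb E fX_v)^2\ge\|f\|_2^4/|V|$. Therefore
$$\operatorname{ord}(p)\ge\frac1{|V|}\operatorname{Var}\sum_{v\in V}X_v .\tag{4}$$

**Example 1.** Theorem 1 has no converse for arbitrary distributions. Let $X_1,\dots,X_{2r}$ be the values of a uniformly random polynomial of degree less than $r$ at $2r$ distinct points of a finite field. Any $r$ of these variables are independent.

In (2), at most three sets $A_i$ have more than $r/2$ elements. The others can be divided into four families of total size at most $r$ each. By independence, each family contributes at most $I(Y:X_V)$. Thus $\operatorname{red}(p)\le7$.

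On the other hand, distinct configurations in the support differ in more than $r$ places. In any representation by finite sources, some change of a single source changes the configuration. Hence $\operatorname{ord}(p)>r$. ★

## 4. Weak information flows and common causes of pairs

All our explanations come from the following theorem.

**Theorem 2.** *For all $d,R\ge1$ there is a constant $K_0$ with the following property. Let $V\subset\mathbb Z^d$ be finite, let $|\mathcal X_v|\le q$, and let*
$$p(x)\propto\pi(x)\prod_{a\in V}\big(1+\varphi_a(x)\big),$$
*where $\pi=\prod_v\pi_v$ is a strictly positive product distribution, $\varphi_a$ depends only on the coordinates in $Q_a\cap V$, and $|\varphi_a|\le\varepsilon$. If an integer $\ell\ge0$ satisfies*
$$\log(1/\varepsilon)\ge K_0\,\big(1+\ell+2^{-\ell}\log q\big),\tag{5}$$
*then $\operatorname{ord}(p)\le2\,(2^{\ell+1}-1)^d$. In particular, $\varepsilon\le(eq)^{-K_0}$ implies $\operatorname{ord}(p)\le2$.*

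The main obstacle is that the marginal on a set $P$ must be produced by the mechanisms of the nodes in $P$ alone. Nodes outside $P$ cannot relay anything, although in the original system they carry the dependence. We let the nodes of $P$ compute their joint cumulant along a tree of nested cubes, with one shared random sign for each possible message. A message describes the content of a cube only through a small set of representatives, so the same signs serve exponentially many sets $P$.

Recall from [4, Eq. (15)] that the local information flow into a node is
$$\mathbb F(X_{\mathrm{pa}(v)}\to X_v)=I(X_{\mathrm{pa}(v)}:X_v).$$

**Corollary 1.** *For all $d,R\ge1$ and $\theta>0$ there is $f_0>0$ with the following property. Let $\mathfrak B$ be a Bayesian network on a finite set $V\subset\mathbb Z^d$, with edges of length at most $R$ and kernel entries at least $\theta$. If $\mathbb F(X_{\mathrm{pa}(v)}\to X_v)\le f_0$ for all $v$, then the distribution of $\mathfrak B$ has an explanation in which no three observed nodes have a common ancestor.*

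The multi-information of $\mathfrak B$ is the sum of its local flows [4, Eq. (18)] and can thus be arbitrarily large. The network may also contain an ancestor of all its nodes. Even so, no amount of observational data can certify a common cause of three variables. In the explanation that we construct, no observed node is a cause of another, so the two networks in general react differently to interventions.

## 5. Redundancy and the order of common causes

### 5.1. The converse principle

Let $\operatorname{red}^*(p)$ and $\operatorname{ord}^*(p)$ be the maxima of the redundancy and of the order over all conditional distributions $p(\,\cdot\mid x_S)$, including $p$ itself.

**Theorem 3** (Converse of the common cause principle). *For all $(d,R,q,J)$ there is a constant $K$ such that every local distribution with these parameters satisfies*
$$\frac{\xi(p)}{15R}\;\le\;\operatorname{red}^*(p)\;\le\;\operatorname{ord}^*(p)\;\le\;K\big(\xi(p)\log\xi(p)\big)^{d(d+1)} .\tag{6}$$
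*In particular, for a family of local distributions with common parameters, the following are equivalent:*

1. *Inequality (2) holds with one constant $c$ for all members and all their conditional distributions.*
2. *All members and all their conditional distributions have explanations of one bounded order.*
3. *The correlation lengths are bounded.*

The middle inequality is Theorem 1. The first is a short argument of a familiar kind, and the last is the main assertion.

Suppose that some test, of any kind, shows that a local distribution needs a common cause of order $k$. By (6), the redundancy of one of its conditional distributions is then at least a constant times a fixed positive power of $k$. In this sense the information-theoretic criterion is complete for local systems.

### 5.2. A phase transition of the order

**Example 2.** Consider a Markov chain whose initial and transition probabilities are at least $\theta>0$. After any conditioning it is still a Markov chain, with transition probabilities bounded below in terms of $\theta$ on the remaining states. Doeblin's argument bounds $\xi$, and Theorem 3 bounds the order, independently of the length.

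For the chain of Section 1.2, the right-hand side of (4) tends to $(1+\rho)/(1-\rho)$. So pairs do not suffice for long chains with $\rho>1/3$, and a threshold in Corollary 1 is necessary. ★

In higher dimension the order detects the critical point. Let $p_{V,\beta}(x)\propto\exp(\beta\sum x_ux_v)$ be the ferromagnetic Ising distribution on $\{-1,1\}^V$, where the sum runs over nearest neighbours in $V\subset\mathbb Z^d$ and $d\ge2$. Let $\beta_c$ be the critical inverse temperature.

**Corollary 2.** *The supremum of $\operatorname{ord}(p_{V,\beta})$ over all finite $V\subset\mathbb Z^d$ is finite if and only if $\beta<\beta_c$.*

Our hidden causes connect distant sites. This is unavoidable, because distant sites are dependent. We do not bound their state spaces uniformly, and we have not optimized the exponent in (6). The proof uses polynomial growth, and we do not know whether Corollary 1 holds for all networks of bounded degree.

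## Appendix

### A.1. A cumulant expansion

In this subsection and in the proof of Theorem 2 we work in the setting of that theorem. The letter $C$ denotes constants that depend only on $d$ and $R$.

Call $a,a'\in V$ *adjacent* if $Q_a\cap Q_{a'}\ne\emptyset$. Each element is adjacent to at most $\Delta:=(4R+1)^d$ elements. Exploring a set and recording at each step which neighbours belong to it gives the following bound.

(E) For given $S$, there are at most $2^{\Delta j}$ sets $T\supseteq S$ with $|T|\le j$ all of whose connected components meet $S$.

A *pattern* is a triple $\omega=(P,x_P,\mathbf n)$ with $P\subseteq V$, $x_P\in\mathcal X_P$ and $\mathbf n\in\mathbb N_0^V$. Its *degree* is $|\mathbf n|=\sum_an_a$. It is *covered* if $P\subseteq\bigcup_{n_a>0}Q_a$. It is *connected* if it is covered and $\operatorname{supp}\mathbf n$ is non-empty and connected. Put
$$h_v(y):=\frac{1[y=x_v]}{\pi_v(x_v)}-1,\qquad Z(t,z):=\mathbb E_\pi\Big[\prod_{a\in V}\big(1+t_a\varphi_a(X)\big)\prod_{v\in P}\big(1+z_vh_v(X_v)\big)\Big],$$
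and let $\kappa(\omega)$ be the coefficient of $t^{\mathbf n}\prod_{v\in P}z_v$ in the power series $\log Z$.

Given a cube $B\subset\mathbb Z^d$, we say that $a$ is *inside* $B$ if $Q_a\subseteq B$, and *outside* $B$ if $Q_a\cap B=\emptyset$. Otherwise $a$ *crosses* $B$.

**Lemma 1.** *If $\varepsilon$ is small enough in terms of $d$ and $R$, the following hold.*

*(i) For $v\in P$, the $\pi_v$-average of $\kappa(P,x_P,\mathbf n)$ over $x_v$ is zero.*

*(ii) We have $\kappa(\omega)=0$ unless $\omega$ is connected, and $|\kappa(\omega)|\le(C\varepsilon)^{|\mathbf n|}$.*

*(iii) With $\mathcal P$ running over all families of disjoint non-empty subsets of $V$, including the empty family,*
$$\frac{p(x)}{\pi(x)}=\sum_{\mathcal P}\prod_{P\in\mathcal P}\sum_{\mathbf n}\kappa(P,x_P,\mathbf n).\tag{7}$$

*(iv) Fix a cube $B$ and the multiplicities $n_a$ of all $a$ that cross $B$, and let their sum be $b\ge1$. Arrange the values $\kappa(\omega)$ in a matrix. The row is given by $P\cap B$, $x_{P\cap B}$ and the multiplicities inside $B$. The column is given by $P\setminus B$, $x_{P\setminus B}$ and the multiplicities outside $B$. This matrix has rank at most $(bq^D)^b$.*

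**Proof.** (i) The coefficient is linear in $h_v$, and $h_v$ averages to zero over $x_v$.

(ii) We may set $t_a=0$ for $a\notin\operatorname{supp}\mathbf n$. Then $Z$ factorizes over the components of $\operatorname{supp}\mathbf n$ and does not depend on $z_v$ for uncovered $v$. This proves the first claim.

Now let $\omega$ be connected, $|z_v|\le1$ and $|t_a|\le\varepsilon_1/\varepsilon$, with $\varepsilon_1\le1$ to be chosen. The complex weights $\pi_v(y)(1+z_vh_v(y))$ have sum one and absolute sum at most three. Thus $Z$ is a sum over families of pairwise non-adjacent connected sets $\gamma$ of products $\prod_\gamma\zeta_\gamma$, where $|\zeta_\gamma|\le(3^D\varepsilon_1)^{|\gamma|}$. By the Kotecký–Preiss criterion [15], such a sum is non-zero if
$$\sum_{\gamma'\text{ adjacent to }\gamma}|\zeta_{\gamma'}|e^{|\gamma'|}\le|\gamma|\quad\text{for all }\gamma .$$
By (E) this holds for a suitable $\varepsilon_1=\varepsilon_1(d,R)$.

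Hence $\log Z$ is holomorphic on the polydisc and vanishes at the origin. Its real part is at most $|\mathbf n|\log2+|P|\log3\le C|\mathbf n|$. Carathéodory's coefficient inequality gives $|\kappa(\omega)|\le2C|\mathbf n|(\varepsilon/\varepsilon_1)^{|\mathbf n|}$, which implies the second claim.

(iii) Form $Z$ with $P=V$. Then
$$Z(\mathbf 1,z)/Z(\mathbf 1,0)=\mathbb E_p\prod_v\big(1+z_vh_v(X_v)\big).$$
This polynomial is affine in each $z_v$, and at $z=\mathbf 1$ it equals $p(x)/\pi(x)$. For $\varepsilon<\varepsilon_1$ and $P\neq\emptyset$, the coefficient of $\prod_{v\in P}z_v$ in its logarithm is $\sum_{\mathbf n}\kappa(P,x_P,\mathbf n)$. Exponentiating and collecting the square-free monomials gives (7).

(iv) Expand the factors of the crossing elements:
$$Z=\sum_\Gamma t^\Gamma\sum_yZ^{\rm in}_{\Gamma,y}\,Z^{\rm out}_{\Gamma,y}.$$
Here $\Gamma$ is a set of crossing elements, and $y$ is a configuration on $V\cap B\cap\bigcup_{a\in\Gamma}Q_a$. The factor $Z^{\rm in}_{\Gamma,y}$ is the expectation of the indicator of $y$ times the factors that belong to elements inside $B$ and to $P\cap B$. The factor $Z^{\rm out}_{\Gamma,y}$ is the expectation of $\prod_{a\in\Gamma}\varphi_a$, with $y$ inserted, times the factors that belong to elements outside $B$ and to $P\setminus B$. Therefore
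$$\log Z=\log\big(Z^{\rm in}_\emptyset Z^{\rm out}_\emptyset\big)+\log\Big(1+\sum_{\Gamma\ne\emptyset}\sum_yt^\Gamma\,\frac{Z^{\rm in}_{\Gamma,y}}{Z^{\rm in}_\emptyset}\,\frac{Z^{\rm out}_{\Gamma,y}}{Z^{\rm out}_\emptyset}\Big).$$

Extract the prescribed monomial in the crossing variables. Its coefficient is a sum over sequences $(\Gamma_1,y_1),\dots,(\Gamma_r,y_r)$ in which each crossing $a$ occurs exactly $n_a$ times. There are at most $b^b$ choices of the $\Gamma_i$, and then at most $q^{Db}$ choices of the $y_i$. Each term is an inside series times an outside series, so it contributes a matrix of rank at most one. ∎

### A.2. Proofs

**Proof of Theorem 2.** Put
$$M:=(2^{\ell+1}-1)^d,\qquad\Lambda:=1+\ell+2^{-\ell}\log q,\qquad w:=2dR .$$
Steps 1–3 rewrite the cumulants in (7) as sums over trees. Step 4 bounds these sums, and Steps 5–6 turn them into sources. We borrow three devices from algorithm design: shifted dissections [2], representatives obtained from rank bounds [7], and bases of maximal volume [3].

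*Step 1: Cells.* A *cell* of level $l$ and shift $s\in\{0,\dots,2^l-1\}$ is a cube
$$\prod_{i=1}^d\{s+2^lj_i,\dots,s+2^l(j_i+1)-1\},\qquad j\in\mathbb Z^d .$$
For $l\ge1$ it splits into $2^d$ cells of level $l-1$. Repeated splitting defines its *subcells*. Every site lies in $2^l$ cells of level $l$, one for each shift. Define the counters
$$c_j(\mathbf n,s):=\sum_an_a\,\big|\{(i,r):1\le i\le d,\ -R<r\le R,\ a_i+r\equiv s\bmod2^j\}\big| .$$
An element of $\operatorname{supp}\mathbf n$ contributes to $c_j$ if and only if it crosses a cell of level $j$ and shift $s\bmod 2^j$. Moreover,
$$c_0(\mathbf n,s)=w|\mathbf n|,\qquad c_j(\mathbf n,s)=c_{j+1}(\mathbf n,s)+c_{j+1}(\mathbf n,s+2^j).$$

Call a shift $s$ of level $L$ *greedy* for $\mathbf n$ if for every $j<L$ either $2c_{j+1}<c_j$, or $2c_{j+1}=c_j$ and the binary digit of $s$ with value $2^j$ is zero. Each level has exactly one greedy shift, and it reduces to the greedy shifts of the lower levels. It satisfies
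$$c_j(\mathbf n,s)\le w\,|\mathbf n|\,2^{-j}\qquad(j\le L).\tag{8}$$

A pattern *belongs* to a cell $B$ of level $L\ge\ell$ and shift $s$ if

- $P\subseteq B$ and all elements of $\operatorname{supp}\mathbf n$ are inside $B$,
- $s$ is greedy for $\mathbf n$, and
- $L=\ell$ or $c_{L-1}(\mathbf n,s)>0$.

Every connected pattern belongs to exactly one cell. Indeed, $L$ must be the first level $\ge\ell$ at which the greedy counter vanishes, and such a level exists by (8). Connectedness then places the whole pattern in one cell.

*Step 2: Representatives.* Let $B$ be a cell of level $l\ge\ell$ and shift $s$. A *piece* in $B$ is a pattern with $P\subseteq B$ and $\mathbf n=\mathbf n^\circ+\mathbf n^\partial$, where $\mathbf n^\circ$ is supported inside $B$ and $\mathbf n^\partial\ne0$ is supported on elements that cross $B$. We regard $B$ as part of the data, and write $m=|\mathbf n^\circ|$ and $b=|\mathbf n^\partial|$. The *type* of the piece is
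$$\big(B,\ \mathbf n^\partial,\ c_0(\mathbf n^\circ,s),\dots,c_l(\mathbf n^\circ,s)\big).$$
The type determines $m$ and $b$.

The finitely many pieces of one type index rows of the same matrix in Lemma 1(iv). Among these rows choose a basis of their span that has maximal volume, and call the corresponding pieces *representatives*. By Cramer's rule, every piece $\omega$ satisfies
$$\operatorname{row}(\omega)=\sum_\sigma\alpha_\sigma(\omega)\operatorname{row}(\sigma),\qquad|\alpha_\sigma(\omega)|\le1,\tag{9}$$
where $\sigma$ runs over the representatives of its type. For $A\ne\emptyset$, Lemma 1(i) and the linear independence of these rows give
$$\sum_{x_A}\pi(x_A)\,\alpha_\sigma(A,x_A,\mathbf n)=0 .\tag{10}$$

Define
$$\operatorname{cost}(\sigma):=\big((l+1)^2+\log q\big)\,b+2^{-l}m .$$
We claim that, for given $B$, $b$ and $m$, there are at most $e^{C\operatorname{cost}}$ representatives. We use the elementary inequality
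$$j\log(1+m)\le j\log(j2^l)+2^{-l}m\qquad(j\ge1).\tag{11}$$
There are at most $(2^l+2R)^{db}$ choices of $\mathbf n^\partial$ and $(1+wm)^{l+1}$ choices of the counters. By (11) with $j=l+1$, the number of types is at most $e^{C\operatorname{cost}}$.

If $b\le2^{dl}$, each type has at most $(bq^D)^b\le e^{C\operatorname{cost}}$ representatives by Lemma 1(iv). If $b>2^{dl}$, each type has at most $((q+1)(m+1))^{2^{dl}}$ pieces altogether, and this is at most $e^{C\operatorname{cost}}$ by (11) with $j=2^{dl}$. This proves the claim.

For $C'\ge1$ we have
$$\sum_{b\ge1,\,m\ge0}e^{-C'\operatorname{cost}}\le2(1+2^l)\,e^{-C'(l+1)^2}.$$
We can therefore fix $C_1=C_1(d,R)$ such that $\lambda(\sigma):=e^{-C_1\operatorname{cost}(\sigma)}$ satisfies
$$\sum_{\sigma\text{ in }B}\lambda(\sigma)\le2^{-2^d}\,2^{-(d+2)(l+2)}\tag{12}$$
for every cell $B$ of level $l\ge\ell$.

*Step 3: Derivations.* Consider a non-empty family of pieces in distinct level-$l$ subcells of a cell $B$. We call it *consistent in $B$* if, whenever $a$ has positive multiplicity in one member, every level-$l$ subcell of $B$ that meets $Q_a$ carries a member in which $a$ has the same multiplicity.

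The *union* of such a family is the pattern with these multiplicities and with all the sites and states of its members. The family can be recovered from its union by restriction. The types of the members determine whether the family is consistent, the degree of its union, and whether the union belongs to $B$.

A piece is *tight* if it is covered and every component of $\operatorname{supp}\mathbf n$ meets $\operatorname{supp}\mathbf n^\partial$. We now define weighted trees, called *derivations*.

- A derivation of level $\ell$ consists of a representative $\sigma$ of level $\ell$, called its *head*, and a pair $(A,\mathbf n)$ for which $(A,x_A,\mathbf n)$ is a tight piece of the type of $\sigma$. This condition does not depend on $x_A$, and $A$ may be empty. The weight is the function $x_A\mapsto\alpha_\sigma(A,x_A,\mathbf n)$.
- A derivation of level $l+1$ consists of a representative $\sigma$ in a cell $B$ of level $l+1$, again called its head, and a family of derivations of level $l$. Their heads must be consistent in $B$, with a union $\omega$ that is a piece of the type of $\sigma$. The weight is $\alpha_\sigma(\omega)$ times the product of their weights.
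- A *complete* derivation in a cell $B$ of level $L>\ell$ is a family of derivations of level $L-1$ whose heads are consistent in $B$, with a union $\omega$ that belongs to $B$. The weight is $\kappa(\omega)$ times the product of their weights. The degree is that of $\omega$.
- A complete derivation in a cell $B$ of level $\ell$ is a pair $(A,\mathbf n)$ for which $(A,x_A,\mathbf n)$ is connected and belongs to $B$. The weight is $\kappa(A,x_A,\mathbf n)$, and the degree is $|\mathbf n|$.

The sets $A$ at the leaves of a derivation are disjoint. Their union is its *support*. We claim that for all $P\ne\emptyset$ and $N\ge1$,
$$\sum_{|\mathbf n|=N}\kappa(P,x_P,\mathbf n)=\sum_{\substack{\delta\text{ complete, of degree }N\\ \operatorname{supp}\delta=P}}\operatorname{weight}(\delta)(x_P).\tag{13}$$

By Step 1 and Lemma 1(ii), it suffices to compare the patterns that belong to a given cell $B$ with the complete derivations in $B$. For level $\ell$ there is nothing to prove. Let $B$ have level $L>\ell$.

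For $\ell\le l<L$, consider the families of derivations of level $l$ with total support $P$ whose heads are consistent in $B$, with a union $\omega$ of degree $N$ that belongs to $B$. Let $\Phi_l$ be the finite sum, over these families, of $\kappa(\omega)$ times the product of the weights. Then $\Phi_{L-1}$ is the contribution of $B$ to the right-hand side of (13).

A connected pattern that belongs to $B$ does not lie inside a proper subcell, because $c_{L-1}>0$. Hence it is the union of a unique consistent family of tight pieces of level $\ell$. Families whose union is not connected contribute zero. Now apply (9) to the members of the family, one after another. Types are preserved, so the contribution of $B$ to the left-hand side of (13) equals $\Phi_\ell$.

It remains to show that $\Phi_l=\Phi_{l+1}$ for $l+1<L$. Sort the heads in a term of $\Phi_l$ by their parent cells of level $l+1$. Suppose that for some occupied parent no element of $\operatorname{supp}\mathbf n$ crosses it. Since $c_{l+1}\ge c_{L-1}>0$, the pattern $\omega$ is then disconnected, and the term vanishes.

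In the remaining terms, the unions within the parents are pieces of level $l+1$. The original family is consistent in $B$ if and only if it is consistent within each parent and these unions are consistent in $B$. Applying (9) to each of these unions turns $\Phi_l$ into $\Phi_{l+1}$. This proves (13).

*Step 4: A bound on the derivations.* From now on we discard derivations whose weight vanishes identically. The *leader* of a non-empty set is its lexicographically first site. The leader of a derivation is the leader of its support. A proper subderivation with non-empty support is a *handover* if its leader differs from that of its parent in the tree. Put
$$\|\delta\|:=M^{|\operatorname{supp}\delta|}\ \max_x|\operatorname{weight}(\delta)(x)|\prod_{\text{handovers}}\lambda(\text{head})^{-1}.$$
We show that, if $K_0$ is large enough, then for every site $u$
$$\sum_{\delta\text{ complete},\ u\in\operatorname{supp}\delta}\|\delta\|\le\frac12 .\tag{14}$$

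Let $\delta$ be complete of degree $N$, in a cell $B$ of level $L>\ell$. Each head above level $\ell$ has the type of the union of the heads directly below it. So at every level $l$ the heads form a consistent family whose union has degree $N$ and belongs to $B$. Each $Q_a$ meets at most $D$ subcells of level $l$. By (8), the heads of level $l$ therefore satisfy
$$\sum m\le N,\qquad\sum b\le DwN2^{-l},\qquad\sum(m+b)\le DN .$$
Summing over $l\ge\ell$ gives
$$\sum_{\text{heads }\sigma}\operatorname{cost}(\sigma)\le C\Lambda N.\tag{15}$$
The leaves are covered, so $|\operatorname{supp}\delta|\le D^2N$. Since $\log M\le C\Lambda$, Lemma 1(ii), (9) and (15) give $\|\delta\|\le(\varepsilon e^{C\Lambda})^N$.

Next we count these derivations. By (E), each type admits at most $C_2^{m+b}$ tight pairs $(A,\mathbf n)$, where $C_2:=2^{\Delta+1+D}$. Give a derivation the mass
$$\prod_{\text{heads}}\lambda(\sigma)\prod_{\text{leaves}}C_2^{-(m+b)} .$$
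The total mass of the derivations with head in a given cell is at most one. This follows by induction on the level: the choice of the head contributes at most $2^{-2^d}$ by (12), and each of the $2^d$ child cells contributes a factor of at most $1+1$.

Thus the complete derivations in $B$ have total mass at most $2^{2^d}$. By (15), each one of degree $N$ has mass at least $e^{-C\Lambda N}$. So there are at most $e^{C\Lambda N}$ of them. Since $1\le c_{L-1}\le wN2^{1-L}$, at most $4wN$ cells $B\ni u$ can occur.

For complete derivations of level $\ell$ the same bound on $\|\delta\|$ holds. By (E), at most $C^N$ of them have degree $N$ and contain $u$ in their support. Altogether, the left-hand side of (14) is at most $\sum_{N\ge1}(\varepsilon e^{C\Lambda})^N$. Now (14) follows from (5).

*Step 5: Random signs.* A *group* is a non-empty set $A\subseteq V$ of diameter less than $2^\ell$. Every non-empty leaf set is a group.

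Take a derivation with leader $u$, complete or not. Cut off its maximal handovers, keeping only their leaders $u_i$ and heads $\sigma_i$ as labels. We call what remains a *fragment*. It has exactly one non-empty leaf set $A$, and $u$ is the leader of $A$. Its weight is the product of the remaining factors. This is a function of $x_A$, and it has $\pi$-mean zero by (10) or Lemma 1(i). The derivations with a given fragment are obtained by inserting arbitrary derivations with leader $u_i$ and head $\sigma_i$ at the labels.

A *role* of $A$ is a fragment with leaf set $A$ together with the following information. If the fragment has a head $\sigma$ of level $l$, the role names an *addressee* $u'\in V$ that precedes $u$ lexicographically and satisfies $\|u-u'\|<2^{l+1}$. If the fragment comes from a complete derivation, the role has no addressee and is called *final*.

Let $\chi(u,u',\sigma)$ be independent fair signs, indexed by two distinct sites and a representative. Put
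$$W(u,\sigma):=\lambda(\sigma)^{-1}\sum_{\delta\text{ with leader }u\text{ and head }\sigma}\|\delta\| .$$
This sum is finite, and it is positive wherever it is used below. For a group $A$ with leader $u$ define
$$T_A(x_A):=M^{|A|}\sum_{\text{roles of }A}\operatorname{weight}(x_A)\ \prod_iW(u_i,\sigma_i)\chi(u_i,u,\sigma_i)\ \cdot\ \frac{\chi(u,u',\sigma)}{W(u,\sigma)},$$
where the last fraction is omitted for final roles.

Insert the definition of $W(u_i,\sigma_i)$. The absolute values of the terms with given $(\sigma,u')$ then add up to at most $\lambda(\sigma)$. Those of the final terms add up to at most $1/2$, by (14). At level $l$ there are $2^l$ cells that contain $u$ and at most $2^{d(l+2)}$ addressees. Hence (12) gives
$$|T_A|\le1,\qquad\sum_{x_A}\pi(x_A)T_A(x_A)=0\tag{16}$$
for all values of the signs.

Let $\mathcal A$ be a family of disjoint groups, and expand $\mathbb E\prod_{A\in\mathcal A}T_A$. The sign $\chi(u,u',\sigma)$ can occur in only two places: as the outgoing sign of the group led by $u$, and as an incoming sign of the group led by $u'$. It occurs at most once in each. So a choice of roles survives the expectation exactly if outgoing and incoming signs match.

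Leaders decrease along outgoing signs. The matched roles therefore assemble into a set of complete derivations, and the factors $W$ cancel. Conversely, cutting such a set at all handovers gives a unique matching choice of roles. The addressee of a handover is the leader of its parent, which lies in the same cell of level $l+1$ and is thus admissible. Consequently,
$$\mathbb E\prod_{A\in\mathcal A}T_A=M^{\sum_{A\in\mathcal A}|A|}\sum_{\mathcal D}\prod_{\delta\in\mathcal D}\operatorname{weight}(\delta).\tag{17}$$
Here $\mathcal D$ runs over the sets of complete derivations with disjoint non-empty supports whose non-empty leaf sets are exactly the members of $\mathcal A$.

*Step 6: The explanation.* For $v\in V$ let $\tau_v$ be uniform on the $M$ vectors in $\mathbb Z^d$ of norm less than $2^\ell$, independently of everything else. A group $A$ is *formed* if, for every $v\in A$, the site $v+\tau_v$ is the successor of $v$ in the cyclic lexicographic order of $A$. Formed groups are cycles of the map $v\mapsto v+\tau_v$, so they are disjoint. Given disjoint groups are all formed with probability $M^{-\sum|A|}$.

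Each formed group draws $X_A$ from $\pi(x_A)(1+T_A(x_A))$, using an independent uniform variable attached to its leader. By (16) this is a probability distribution. Every other site $v$ draws $X_v$ privately from $\pi_v$. The probability of the configuration $x$ is
$$\pi(x)\,\mathbb E\prod_{A\text{ formed}}(1+T_A(x_A))=\pi(x)\sum_{\mathcal A}M^{-\sum_{A\in\mathcal A}|A|}\ \mathbb E\prod_{A\in\mathcal A}T_A(x_A).$$
By (17), (13) and (7), this equals $p(x)$. All rearrangements are justified by the absolute bounds of Steps 4 and 5.

Finally, $\tau_u$ and the uniform variable at $u$ are read only by sites at distance less than $2^\ell$ from $u$. We regard $(\chi(u,u',\sigma))_\sigma$ as one source. It is read only by sites at distance less than $2^\ell$ from $u$ or from $u'$. Hence $\operatorname{ord}(p)\le2M$. ∎

**Proof of Corollary 1.** Let $\pi_v$ be the marginal of $X_v$, and put
$$\varphi_v(x):=\frac{p(x_v\mid x_{\mathrm{pa}(v)})}{\pi_v(x_v)}-1 .$$
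Then $p=\pi\prod_v(1+\varphi_v)$. We have $\pi_v\ge\theta$ and $p(x_{\mathrm{pa}(v)})\ge\theta^D$, and we may take $q\le1/\theta$. Pinsker's inequality gives, for every $x$,
$$f_0\ge I(X_{\mathrm{pa}(v)}:X_v)\ge2\theta^D\big(p(x_v\mid x_{\mathrm{pa}(v)})-\pi_v(x_v)\big)^2\ge2\theta^{D+2}\varphi_v(x)^2 .$$
For small $f_0$, Theorem 2 applies with $\ell=0$. ∎

**Proof of Theorem 3.** Step 1 proves the first inequality of (6). Steps 2–4 prove the last one, by a coarse-graining in the spirit of Olivieri and Picco [17]. Conditioning does not increase $\xi$, so in these steps it suffices to bound $\operatorname{ord}(p)$.

*Step 1: Redundancy bounds the correlation length.* Put $c:=\operatorname{red}^*(p)$ and $r:=\lceil4c\rceil$. Fix a conditioning and a site $u$. Define the shells
$$A_0:=\{u\},\qquad A_j:=\{v\in V:2R(j-1)<\|v-u\|\le2Rj\}\quad(j\ge1).$$
A cube $Q_a$ can meet two different shells only if they are consecutive. Hence $(X_{A_j})_j$ is a Markov chain.

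Let $f$ be a centred function of $X_{A_i}$. The norm $\|\mathbb E[f\mid X_{A_j}]\|_2$ is non-increasing in $j\ge i$. So (3) implies
$$\|\mathbb E[f\mid X_{A_{i+r}}]\|_2\le\tfrac12\|f\|_2 .$$
Iterate this, starting from the centred indicator of $X_u=x_u$. For $v\in A_j$, the left-hand side of (1) is then at most
$$\tfrac14\,2^{-\lfloor j/r\rfloor}\le2^{-\|u-v\|/(2Rr)}.$$
Thus $\xi(p)\le2Rr/\log2\le15Rc$.

*Step 2: An approximating network.* From now on, constants $C$ may depend on $(d,R,q,J)$. Write $\xi=\xi(p)$. All probabilities $p(x_v\mid x_S)$ with $v\notin S$ are at least $\theta:=q^{-1}e^{-2DJ}$. So (1) implies
$$\big|\log p(x_v\mid x_S,x_u)-\log p(x_v\mid x_S)\big|\le\theta^{-2}e^{-\|u-v\|/\xi}.\tag{18}$$

Let $L\ge R$ be an integer. Divide $V$ into the non-empty *blocks* $V\cap(Ly+\{0,\dots,L-1\}^d)$, $y\in\mathbb Z^d$, and give block $y$ the colour $y\bmod2$. Distinct blocks of the same colour are at distance greater than $L$. Order the sites so that the $2^d$ colours appear one after another.

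Let $\mathrm{pre}(v)$ be the set of predecessors of $v$, and let $\mathrm{loc}(v)$ be the set of predecessors at distance at most $L$ from $v$. Define
$$\nu(x):=\prod_vp(x_v\mid x_{\mathrm{loc}(v)}),\qquad G:=\log\frac p\nu=\sum_vg_v,\qquad g_v:=\log\frac{p(x_v\mid x_{\mathrm{pre}(v)})}{p(x_v\mid x_{\mathrm{loc}(v)})}.$$
Adding the distant predecessors one at a time and using (18), we obtain
$$|g_v|\le\eta:=\theta^{-2}\sum_{z\in\mathbb Z^d,\ \|z\|>L}e^{-\|z\|/\xi}\le C\xi^de^{-L/(2\xi)} .$$
Suppose that one coordinate $x_u$ is changed. Then $g_v$ changes by at most $2\eta$ if $\|u-v\|\le L$, and by at most $2\theta^{-2}e^{-\|u-v\|/\xi}$ otherwise. Hence $G$ changes by at most $4(3L)^d\eta$.

Fix a reference configuration, and turn it into $x$ block by block in a fixed order. This writes
$$G=\text{const}+\sum_yG_y,\qquad|G_y|\le4(3L^2)^d\eta,\tag{19}$$
where $G_y$ is the increment at block $y$. On the other hand, up to a constant,
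$$G=\sum_a\psi_a-\sum_v\log p(x_v\mid x_{\mathrm{loc}(v)}).$$
Each term here depends on a set of diameter at most $2L$, and terms that do not involve block $y$ cancel in $G_y$. So $G_y$ depends only on the blocks $y'$ with $\|y-y'\|\le2$.

*Step 3: Passing to the disturbances.* Under $\nu$, the blocks of one colour are independent given the earlier colours. The conditional law of a block depends only on its neighbouring blocks of earlier colours.

Sample each block by applying the inverse distribution function to its own uniform variable on $[0,1]$. Only the position of that variable among all possible breakpoints matters. We may therefore replace it by a variable $U_y$ with at most $\tilde q:=q^{(3L)^d}$ values, all of positive probability. Let $\tilde\pi$ be the product law of the $U_y$.

Then $\nu$ is the image of $\tilde\pi$ under a map $F$. As there are $2^d$ colours, block $y$ of $F(U)$ depends only on the $U_{y'}$ with $\|y-y'\|<2^d$. By (19), the same map $F$ sends
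$$\tilde p\ \propto\ \tilde\pi\prod_y\exp(G_y\circ F)$$
exactly to $p$.

*Step 4: Application of Theorem 2.* The distribution $\tilde p$ has the form required in Theorem 2, with range $2^d+1$, at most $\tilde q$ states per node, and $\varepsilon:=8(3L^2)^d\eta$, provided that this number is at most one. Choose $\ell$ with $L^d\le2^\ell<2L^d$. Then $2^{-\ell}\log\tilde q\le3^d\log q$. So (5) follows from
$$\frac L{2\xi}\ge C\,(1+\log L+\log\xi).$$
This holds for $L=\lceil C'\xi\log\xi\rceil$ with a sufficiently large constant $C'$.

Theorem 2 now gives $\operatorname{ord}(\tilde p)\le2(4L^d)^d$. Each $U_y$ is an argument of at most $(2^{d+1}L)^d$ coordinates of $F$. Composing the two representations, we obtain
$$\operatorname{ord}(p)\le2(4L^d)^d\,(2^{d+1}L)^d\le K(\xi\log\xi)^{d(d+1)} .\qquad∎$$

**Proof of Corollary 2.** Let $\beta<\beta_c$. Conditional covariances of spins are non-negative by the FKG inequality. Ding, Song and Sun [10, Corollary 1.3] proved that, for arbitrary external fields with values in $[-\infty,\infty]$, the covariance of two spins is at most their correlation at zero field. This covers all conditionings. By Griffiths' inequality, the zero-field correlation is at most its value on $\mathbb Z^d$, which decays exponentially with the distance [1]. Since the left-hand side of (1) is also at most $1/4$, the length $\xi(p_{V,\beta})$ is bounded uniformly in $V$. Theorem 3 bounds the order.

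Let $\beta\ge\beta_c$. Then the susceptibility $\sum_v\mathbb EX_0X_v$ of the free infinite-volume state is infinite [1,21]. By Griffiths' inequality, the right-hand side of (4) tends to infinity along growing cubes. ∎
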